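# Sharp Spectral Conditions on the Kernel in Nonsmooth Vector Quasi-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locally Lipschitz functions on an open convex subset of a Banach space that are pseudoinvex with respect to a kernel $\eta(y,x)=M(y)(y-x)$, where $M$ is norm continuous. We prove that such a function is pseudoconvex in two cases. In the first, the real parts of the spectrum of each $M(y)$ are positive with ratios less than $2$, and either the space is Hilbert or $M$ is locally Lipschitz. In the second, the real parts are positive and the function is densely pseudomonotone. An existence theorem for vector quasi-optimization on compact convex sets follows. Both spectral conditions are sharp: with spectrum $\{1/2,1\}$ or $\{0,1\}$, every weakly convex function on $\mathbb R^n$ extends to an invex function on $\mathbb R^{2n+1}$, which is pseudomonotone in the latter case. For invex extensions with kernels of this form, the dimension $2n+1$ cannot be lowered.

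*2020 Mathematics Subject Classification.* Primary 90C26; Secondary 90C29, 49J40, 49J52, 26B25

*Keywords.* Vector quasi-optimization, Quasi-variational-like inequalities, Invexity, Dense pseudomonotonicity, Lower bounds

## 1. Introduction

Invex functions, which go back to Hanson [9], are obtained by replacing the difference $y-x$ in the gradient inequality with a kernel $\eta(y,x)$. The same replacement turns variational inequalities into variational-like inequalities. Santos et al. [12] and Alshahrani et al. [2] used scalarized inequalities of this kind to obtain weakly efficient solutions of nonsmooth vector optimization problems.

Alshahrani [1] carried this approach over to problems whose constraint set depends on the unknown point. His first existence theorem [1, Theorem 4.2] requires the kernel to be affine in both arguments. The second [1, Theorem 4.4] asserts that a Minty inequality is solvable under dense pseudomonotonicity when the kernel is affine in its second argument only. To reach the optimization problem, he then adds pseudoinvexity and restores affinity in the first argument [1, Remark 4.6].

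Conditions on the kernel can be more restrictive than they appear, as Zălinescu [17] has stressed. In particular, affinity in the first argument makes every pseudoinvex function quasiconvex (Remark 2.3). Nishioka [10] recently characterized pseudoconvexity in terms of kernels, and proposed classifying the invex functions whose kernel is a structured matrix applied to $y-x$. Kernels affine in the second argument are those for which this matrix depends on $y$ alone. We know of no earlier description of the nonconvexity they permit.

In this paper we determine, in terms of the spectrum of the matrix, how far affinity in the first argument can be relaxed. There are two thresholds, one without and one with dense pseudomonotonicity. Before the threshold is reached, a pseudoinvex objective on an open convex set is pseudoconvex, under the regularity assumptions of Theorem 3.2. At the threshold, every weakly convex objective on a Hilbert space occurs as a restriction, and existence fails. One of the examples shows that [1, Theorem 4.4] is false as stated. We also find the exact dimension needed for invex extensions.

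Section 2 contains the definitions and the known results that we use. Section 3 proves the two sufficient conditions for pseudoconvexity. Section 4 derives an existence theorem and constructs the examples at the thresholds. Section 5 proves the lower bound on the dimension, and Section 6 contains concluding remarks.

## 2. Notation, Background and Formulations

Let $X$ and $Y$ be real Banach spaces, $U\subseteq X$ a nonempty open convex set, and $C\subset Y$ a closed convex pointed cone with nonempty interior and dual cone $C^*$. We write $B(x,r)$ for an open ball and $\operatorname{co}$ for the convex hull. All objectives $f:U\to Y$ and $\varphi:U\to\mathbb R$ are locally Lipschitz.

The Clarke derivative $\varphi^\circ(x;d)$ is upper semicontinuous in $(x,d)$. As a function of $d$, it is the support function of the nonempty Clarke subdifferential $\partial\varphi(x)$. We use the calculus rules of [6].

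**Definition 2.1.** *A kernel $\eta:U\times U\to X$ is admissible if*
$$\eta(y,x)=M(y)(y-x),$$
*where $M$ is a norm continuous map from $U$ into the bounded linear operators on $X$. We denote by $\alpha(y)$ and $\beta(y)$ the least and the greatest real part of a point of the complex spectrum of $M(y)$.*

In finite dimensions these are exactly the continuous kernels that vanish on the diagonal and are affine in the second argument.

**Definition 2.2.** *With respect to $\eta$, the function $\varphi$ is*

(a) *invex if $\varphi(y)-\varphi(x)\ge\varphi^\circ(x;\eta(y,x))$ for all $x,y\in U$;*

(b) *pseudoinvex if $\varphi(y)<\varphi(x)$ implies $\varphi^\circ(x;\eta(y,x))<0$;*

(c) *densely pseudomonotone if, for all $x,y$ in some dense set $U_0\subseteq U$,*
$$\varphi^\circ(x;\eta(y,x))\ge0\quad\text{implies}\quad\varphi^\circ(y;\eta(y,x))\ge0,$$
*and pseudomonotone if one can take $U_0=U$.*

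*Pseudoinvexity with respect to $y-x$ is called pseudoconvexity. The map $f$ is $C^*$-invex if $\omega^*\circ f$ is invex for every $\omega^*\in C^*$.*

The dense $C^*$-pseudomonotonicity of [1, 2] implies (c) for every scalarization.

**Remark 2.3.** Suppose that $\eta$ vanishes on the diagonal and is affine in the first argument, and that $\varphi$ is pseudoinvex. If $x=(1-s)p+sq$ with $0<s<1$ and $\varphi(p),\varphi(q)<\varphi(x)$, then
$$0=\varphi^\circ(x;\eta(x,x))\le(1-s)\varphi^\circ(x;\eta(p,x))+s\varphi^\circ(x;\eta(q,x))<0.$$
This standard argument shows that $\varphi$ is quasiconvex.

Let $K\subset U$ be nonempty, compact and convex. We call $A:K\to2^K$ *regular* if its values are nonempty, closed and convex, every set $A^{-1}(y)=\{x:y\in A(x)\}$ is open in $K$, and $E=\{x:x\in A(x)\}$ is closed. Such maps satisfy the assumptions on $A$ in both existence theorems of [1].

A weakly efficient solution of the vector quasi-optimization problem is a point $\bar x$ with
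$$\bar x\in A(\bar x),\qquad f(y)-f(\bar x)\notin-\operatorname{int}C\quad\text{for all }y\in A(\bar x).\tag{VQOP}$$
The Minty inequality for $\varphi$ is
$$\bar x\in A(\bar x),\qquad\varphi^\circ(y;\eta(y,\bar x))\ge0\quad\text{for all }y\in A(\bar x).\tag{M}$$
For $Y=\mathbb R$ and $C=[0,\infty)$, this is the problem (NMQVLIP) of [1].

We shall use the following known results.

**Lemma 2.4.**

(a) [4, Chapter 6], [14] *If $X$ is separable, then $\varphi$ is Gâteaux differentiable on a dense set, and $\varphi^\circ(x;d)=\limsup\langle\nabla\varphi(x'),d\rangle$ as $x'\to x$ through points of Gâteaux differentiability.*

(b) [7, Section 1.6] *Let $S$ be a closed subset of a Hilbert space. For each $y$ in a dense subset of the boundary of $S$, there are $\nu\ne0$ and $\kappa\ge0$ with $\langle\nu,x-y\rangle\le\kappa\|x-y\|^2$ for all $x\in S$.*

(c) [11, Corollary 8.47] *Let $X=\mathbb R^N$ and $\varphi(y+w)\ge\varphi(y)+\langle\xi,w\rangle-o(\|w\|)$. Then there are $(y_k,\xi_k)\to(y,\xi)$ and $\kappa_k\ge0$ such that, for each $k$ and all sufficiently small $w$,*
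$$\varphi(y_k+w)\ge\varphi(y_k)+\langle\xi_k,w\rangle-\kappa_k\|w\|^2.$$
*In particular, $\xi_k\in\partial\varphi(y_k)$.*

(d) [5] *A map $\Psi:K\to2^K$ with nonempty convex values and open sets $\Psi^{-1}(y)$ has a fixed point.*

## 3. Kernels that Force Pseudoconvexity

Throughout this section $\eta$ is admissible. The *orbit from $x$ with centre $y$* is
$$x(t)=y+e^{-tM(y)}(x-y),\qquad t\ge0.$$
It satisfies $x'(t)=\eta(y,x(t))$. Hence, as long as it stays in $U$,
$$\frac{d}{dt}\varphi(x(t))\le\varphi^\circ\big(x(t);\eta(y,x(t))\big)\quad\text{for almost every }t.\tag{1}$$

If $a<\alpha(z)$ and $b>\beta(z)$, there is $\Lambda\ge1$ such that
$$\|e^{-tM(y)}\|\le\Lambda e^{-at},\qquad\|e^{tM(y)}\|\le\Lambda e^{bt}\tag{2}$$
for all $t\ge0$ and all $y$ near $z$. To see this, write the exponentials as Cauchy integrals over a fixed contour in the strip $a<\operatorname{Re}\lambda<b$ surrounding the spectrum of $M(z)$.

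**Lemma 3.1.** *Let $\varphi$ be pseudoinvex.*

(a) *Every orbit contained in $U$ satisfies $\varphi(x(t))\le\max\{\varphi(x),\varphi(y)\}$. If $\varphi$ is invex, it also satisfies*
$$\varphi(x(t))-\varphi(y)\le e^{-t}\big(\varphi(x)-\varphi(y)\big).$$

(b) *If $\varphi(p)<\varphi(x)$ and $d=\eta(p,x)$, then $\varphi(x+sd)<\varphi(x)<\varphi(x-sd)$ for all small $s>0$.*

(c) *If $\varphi(x+sd)<\varphi(x)$ for all small $s>0$, then $\varphi^\circ(x;M(x)d)\le0$.*

*Proof.* Part (a) follows from (1), and part (b) from $\varphi^\circ(x;d)<0$. In (c), pseudoinvexity gives $\varphi^\circ(x;M(x+sd)d)<0$, and we let $s\to0$. □

**Theorem 3.2.** *Let $\varphi$ be pseudoinvex on the open convex set $U$ with respect to an admissible kernel. Assume one of the following:*

(i) *$\beta(y)<2\alpha(y)$ for all $y\in U$, and either $X$ is a Hilbert space or $M$ is locally Lipschitz;*

(ii) *$\alpha(y)>0$ for all $y\in U$, and $\varphi$ is densely pseudomonotone.*

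*Then $\varphi$ is quasiconvex and pseudoconvex on $U$.*

The comparison of rates in (i) is familiar from the linearization of contractions, see [13]. The last step of the proof is the known passage from quasiconvexity to pseudoconvexity [3, 8].

*Proof.* Suppose that $\varphi$ is not quasiconvex. Choose $p,q\in U$ with
$$c:=\max_{[p,q]}\varphi>\max\{\varphi(p),\varphi(q)\}.$$
Let $z$ be the maximizer nearest to $q$, and put $\Omega=\{x\in U:\varphi(x)\le c\}$. By Lemma 3.1(b), $z$ is a boundary point of $\Omega$, and $\{\varphi<c\}$ is dense in $\Omega$.

In both cases $\alpha(z)>0$. Choose $a>0$ and $b$ as in (2), with $b<2a$ in case (i). Take a ball $B=B(z,r)$ with closure in $U$, so small that (2) holds on $B$ and all orbits with starting point and centre in $B$ stay in $U$.

The segment $[p,z]$ lies in $\Omega$, and $(z,q]$ lies in its interior. So $z$ is strictly between a point of $\Omega\cap B$ and the centre of a ball contained in $\Omega\cap B$, both on $[p,q]$. Hence there is $\rho\in(0,r)$ such that
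$$B(z,2\rho)\cap X_0\subseteq\operatorname{co}(\Omega\cap B\cap X_0)$$
for every closed subspace $X_0$ containing $p$ and $q$. It follows that
$$\sup_{x\in\Omega\cap B\cap X_0}\langle\nu,x-y\rangle\ge\rho\|\nu\|\qquad\text{for all }y\in B(z,\rho)\cap X_0,\ \nu\in X_0^*.\tag{3}$$

*Case* (i). We first find $y\in\Omega\cap B(z,\rho)$, $\nu\neq0$ and $\kappa\ge0$ such that
$$\langle\nu,x-y\rangle\le\kappa\|x-y\|^2\quad\text{for all }x\in\Omega\text{ near }y.\tag{4}$$
In a Hilbert space, apply Lemma 2.4(b) to $\Omega\cap\overline B$.

If $M$ is locally Lipschitz, take $y=z$, $\xi\in\partial\varphi(z)$ and $\nu=M(z)^*\xi$. Pseudoinvexity gives $\xi\ne0$, and $M(z)$ is invertible, so $\nu\ne0$. Whenever $\varphi(x)<c$ we have $\langle\xi,M(x)(x-z)\rangle<0$, and therefore
$$\langle\nu,x-z\rangle\le\|\xi\|\,\|M(x)-M(z)\|\,\|x-z\|.$$
This extends to $\Omega$ by continuity and gives (4).

By Lemma 3.1(a), the orbit from any $x\in\Omega\cap B$ with centre $y$ stays in $\Omega$. At time $t$ it is within $2r\Lambda e^{-at}$ of $y$. Put $\nu_t=e^{-tM(y)^*}\nu$. For large $t$, (4) gives
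$$\langle\nu_t,x-y\rangle\le4\kappa r^2\Lambda^2e^{-2at}\quad\text{for all }x\in\Omega\cap B.$$
Using (2), and (3) with $X_0=X$, we obtain
$$\rho\Lambda^{-1}e^{-bt}\|\nu\|\le\rho\|\nu_t\|\le4\kappa r^2\Lambda^2e^{-2at}.$$
This is impossible for large $t$, because $b<2a$.

*Case* (ii). Choose a separable closed subspace $X_0$ that contains $p,q$ and is invariant under $M(x)$ for all $x\in U\cap X_0$. To obtain one, start with the span of $p,q$, repeatedly adjoin the vectors $M(x)v$ with $x\in U$ and $v$ both in the current subspace, and close the union. Each such $M(x)$ maps $X_0$ onto itself, since $M(x)^{-1}=\int_0^\infty e^{-tM(x)}dt$. Let $\psi$ be the restriction of $\varphi$ to $U\cap X_0$.

Let $x$ be a point of Gâteaux differentiability of $\psi$ with $\nabla\psi(x)\ne0$. We claim that, for some $\lambda_x>0$ and all $v\in X_0$,
$$\langle\nabla\psi(x),M(x)v\rangle=\lambda_x\langle\nabla\psi(x),v\rangle,\tag{5}$$
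$$\langle\nabla\psi(x),v\rangle<0\quad\text{implies}\quad\varphi^\circ(x;v)<0.\tag{6}$$

Let $D=\{d\in X_0:\langle\nabla\psi(x),d\rangle<0\}$. Lemma 3.1(c) gives $\varphi^\circ(x;M(x)d)\le0$ on $D$. Since $x$ does not minimize $\psi$, pseudoinvexity and surjectivity provide $d_0\in X_0$ with $\varphi^\circ(x;M(x)d_0)<0$. Writing $d=(d-\varepsilon d_0)+\varepsilon d_0$ and using sublinearity, we get
$$\langle\nabla\psi(x),M(x)d\rangle\le\varphi^\circ(x;M(x)d)<0\quad\text{for all }d\in D.$$
A linear functional that is negative on $D$ is a positive multiple of $\nabla\psi(x)$, which proves (5). Then $M(x)D=D$, which proves (6).

By Lemmas 3.1(b) and 2.4(a), $\psi$ is Gâteaux differentiable at some $y\in B(z,\rho)\cap X_0$ with $\psi(y)>c$. The functional $\nu=\nabla\psi(y)$ is nonzero, because it is negative at $\eta(p,y)$. Put
$$\Pi=\{x\in U\cap X_0:\langle\nu,x-y\rangle>0\}.$$
By (5) and (6), $\varphi^\circ(y;\eta(y,x))<0$ for all $x\in\Pi$.

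Suppose that $\langle\nabla\psi(x),\eta(y,x)\rangle>0$ at some point of differentiability $x\in\Pi$. Then (6) gives $\varphi^\circ(x;-\eta(y,x))<0$. By upper semicontinuity, all $(x',y')$ near $(x,y)$ in $X\times X$ satisfy
$$\varphi^\circ(y';\eta(y',x'))<0,\qquad\varphi^\circ(x';\eta(y',x'))\ge-\varphi^\circ(x';-\eta(y',x'))>0.$$
This contradicts dense pseudomonotonicity. Lemma 2.4(a) therefore gives $\psi^\circ(x;\eta(y,x))\le0$ for all $x\in\Pi$.

By (5), the orbit from any $x\in\Pi\cap B$ with centre $y$ stays in $\Pi$, and by (2) it converges to $y$. Inequality (1) for $\psi$ now gives $\psi(x)\ge\psi(y)>c$. Thus $\Pi$ does not meet $\Omega\cap B$, contrary to (3).

Hence $\varphi$ is quasiconvex in both cases. Finally, let $\varphi(y)<\varphi(x)$ and $d=\eta(y,x)$. For $y'$ near $y$ and $x'$ near $x$, quasiconvexity gives $\varphi\le\varphi(x')$ on $[x',y']$. So $\varphi^\circ(x;y'-x)\le0$ for all $y'$ near $y$. For small $\varepsilon>0$ we conclude that
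$$\varphi^\circ(x;y-x)\le\varphi^\circ(x;y-\varepsilon d-x)+\varepsilon\varphi^\circ(x;d)<0.\qquad\square$$

**Corollary 3.3.** *Let $\varphi:\mathbb R^N\to\mathbb R$ have bounded sublevel sets. If it is pseudoinvex and densely pseudomonotone with respect to an admissible kernel, then it is pseudoconvex.*

*Proof.* All orbits are bounded by Lemma 3.1(a), so $\alpha(y)\ge0$. An eigenvalue with real part zero would give a constant or periodic orbit avoiding $y$. A large dilate of this orbit about $y$ lies in $\{\varphi>\varphi(y)\}$, where $\varphi$ strictly decreases along orbits by (1). This is impossible, so Theorem 3.2(ii) applies. □

## 4. Existence and Nonexistence Results

The next proposition explains why quasiconvexity is the relevant property. Its sufficiency part is the classical maximal element argument, see [16].

**Proposition 4.1.** *A continuous function $\varphi$ on $K$ is quasiconvex if and only if, for every regular map $A$, some $\bar x\in A(\bar x)$ minimizes $\varphi$ over $A(\bar x)$.*

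*Proof.* Let $\varphi$ be quasiconvex, and suppose that no such $\bar x$ exists. Put $\Psi(x)=A(x)\cap\{\varphi<\varphi(x)\}$ for $x\in E$, and $\Psi(x)=A(x)$ otherwise. The values are nonempty and convex, and
$$\Psi^{-1}(y)=A^{-1}(y)\cap\big[(K\setminus E)\cup\{\varphi>\varphi(y)\}\big]$$
is open. But $\Psi$ has no fixed point, contrary to Lemma 2.4(d).

If $\varphi$ is not quasiconvex, there are $p,q\in K$ and $0<s_1<s_2<1$ such that $x_s=(1-s)p+sq$ satisfies $\varphi(x_s)>\max\{\varphi(p),\varphi(q)\}$ for $s\in[s_1,s_2]$. Choose a continuous affine function $\ell$ with $\ell(x_s)=s$, and define
$$A(x)=\begin{cases}[x_{s_1},q],&\ell(x)\le s_1,\\ [p,q],&s_1<\ell(x)<s_2,\\ [p,x_{s_2}],&\ell(x)\ge s_2.\end{cases}$$
Each nonempty set $A^{-1}(y)$ is $K$, $K\cap\{\ell<s_2\}$ or $K\cap\{\ell>s_1\}$, and $E=[x_{s_1},x_{s_2}]$. So $A$ is regular. For $x\in E$ the set $A(x)$ contains $p$ or $q$, so $x$ is not a minimizer. □

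**Theorem 4.2.** *Suppose that, for some $\omega^*\in C^*\setminus\{0\}$, the function $\varphi=\omega^*\circ f$ satisfies the assumptions of Theorem 3.2. Then, for every nonempty compact convex $K\subset U$ and every regular map $A$, problem (VQOP) has a weakly efficient solution that also solves (M) for this $\varphi$.*

*Proof.* Take $\bar x$ from Proposition 4.1. It is weakly efficient, because $\omega^*$ is positive on $\operatorname{int}C$.

Let $y\in A(\bar x)$. If $y$ minimizes $\varphi$ on $U$, then $\varphi^\circ(y;\cdot)\ge0$. Otherwise, $\varphi(\bar x)\le\varphi(y)$ and Lemma 3.1(b) show that $\bar x$ is a limit of points $x$ with $\varphi(x)<\varphi(y)$. For these points, pseudoconvexity and Lemma 3.1(c) give $\varphi^\circ(y;M(y)(x-y))\le0$. In the limit $\varphi^\circ(y;-\eta(y,\bar x))\le0$, and (M) follows by sublinearity. □

We now turn to the thresholds $\beta=2\alpha$ and $\alpha=0$. Let $O$ be an open convex subset of a nonzero Hilbert space $H$. A locally Lipschitz map $g:O\to Y$ is *weakly $C$-convex* if, for some $e\in C$, all scalarizations of
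$$G(x)=g(x)+\|x\|^2e$$
by elements of $C^*$ are convex. For real functions we say *weakly convex*. Every map with a Lipschitz derivative is weakly $C$-convex, because $\operatorname{int}C\ne\emptyset$.

The construction below separates the convex and concave parts by duplicating the variable, as is customary in d.c. programming [15]. For $v=(x,z,\tau)$ and $v_0=(x_0,z_0,\tau_0)$ in $O\times H\times\mathbb R$, define
$$\eta_\mu(v_0,v)=\big(x_0-x,\ \mu(z_0-z),\ \tau_0-\tau-2(1-\mu)\langle z_0,z_0-z\rangle\big).\tag{7}$$
This kernel is admissible, and its operator $M_\mu(v_0)$ is Lipschitz in $v_0$. The operator is triangular, with spectrum $\{\mu,1\}$.

**Theorem 4.3.** *For every weakly $C$-convex $g:O\to Y$, there is a locally Lipschitz map $F:O\times H\times\mathbb R\to Y$ such that*

(a) *$F(x,x,0)=g(x)$ for all $x\in O$;*

(b) *$F$ is $C^*$-invex with respect to $\eta_\mu$ for every $\mu\in[0,1/2]$;*

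(c) *each $\omega^*\circ F$, $\omega^*\in C^*$, is pseudomonotone with respect to $\eta_0$.*

*Proof.* Put $h(v)=\tau-\|z\|^2$ and $F(v)=G(x)+h(v)e$. Then (a) holds. With $w=z_0-z$ and $\Delta=\tau_0-\tau-2\langle z_0,w\rangle$, direct computation gives
$$\begin{aligned}h(v_0)-h(v)&=\Delta+\|w\|^2,\\ \langle\nabla h(v),\eta_\mu(v_0,v)\rangle&=\Delta+2\mu\|w\|^2,\\ \langle\nabla h(v_0),\eta_\mu(v_0,v)\rangle&=\Delta.\end{aligned}\tag{8}$$
For $\omega^*\in C^*$, the convex function $\gamma=\omega^*\circ G$ satisfies
$$\gamma^\circ(x;x_0-x)\le\gamma(x_0)-\gamma(x)\le\gamma^\circ(x_0;x_0-x).$$
Now $\varphi=\omega^*\circ F=\gamma+\langle\omega^*,e\rangle h$, with $h$ smooth and $\langle\omega^*,e\rangle\ge0$. The first two lines of (8) give (b). For $\mu=0$, the last two give $\varphi^\circ(v;\eta_0(v_0,v))\le\varphi^\circ(v_0;\eta_0(v_0,v))$, which proves (c). □

The linear embedding $x\mapsto(x,x,0)$ preserves regular constraint maps. Thus every problem (VQOP) with a weakly $C$-convex objective on $O$ is equivalent to a $C^*$-invex problem at either threshold. Unsolvable problems already occur in the plane.

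**Example 4.4.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $C=[0,\infty)$, and
$$f(z,\tau)=\tau-z^2,\qquad K=[-\delta,\delta]\times[0,\delta],\quad\delta>0.$$
Use the last two components of (7) as the kernel. By (8), $f$ is invex on $\mathbb R^2$ for $\mu=1/2$, and both invex and pseudomonotone for $\mu=0$.

Since $f$ is not quasiconvex on $K$, Proposition 4.1 gives a regular map for which (VQOP) has no solution. Problem (M) has no solution even for $A\equiv K$. Indeed, for $\bar x=(\bar z,\bar\tau)\in K$, its left-hand sides at $y=(\pm\delta,0)$ add up to $-2\bar\tau-4\delta^2<0$.

So neither spectral inequality in Theorems 3.2 and 4.2 can be made non-strict. For $\mu=0$ and $A\equiv K$, all hypotheses of [1, Theorem 4.4] hold with $K_0=D=K$ in its notation, while its conclusion fails.

**Remark 4.5.** Suppose that $\|\eta(y,x)-(y-x)\|\le\varepsilon\|y-x\|$. The spectral condition in Theorem 3.2(i) then holds if $\varepsilon<1/3$, and the one in (ii) holds if $\varepsilon<1$. Neither constant can be increased. To see this, restrict Example 4.4 to a small disc about the origin and use the kernels $\frac43\eta_{1/2}$ and $\eta_0$. Their matrices at the origin are $\operatorname{diag}(2/3,4/3)$ and $\operatorname{diag}(0,1)$.

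In contrast with Corollary 3.3, bounded sublevel sets do not move the first threshold.

**Proposition 4.6.** *Let $g:H\to\mathbb R$ be weakly convex and $R>0$. There is a locally Lipschitz function on $H\times H\times\mathbb R$ that has bounded sublevel sets, equals $g(x)$ at $(x,x,2R^2)$ whenever $\|x\|\le R$, and is pseudoinvex with respect to an admissible kernel whose operator is locally Lipschitz with spectrum $\{1/2,1\}$.*

*Proof.* The assertion is unaffected by multiplying $g$ by a positive constant or adding a constant. So we may assume that $G=g+\|\cdot\|^2$ is strongly convex and $G\ge1$. Put
$$\Phi(v)=G(x)+\tau-\|z\|^2,\qquad F(v)=\max\{\Phi(v),\,G(x),\,\|z\|^2,\,-\tau/5\}.$$
The sublevel sets of $F$ are bounded, and $F(x,x,2R^2)=g(x)+2R^2$ for $\|x\|\le R$. We show that $F-2R^2$ is the required function. Define
$$\theta=\min\{1,\max\{0,3+\tau_0/F(v_0)\}\},\qquad\sigma=\langle z_0,z_0-z\rangle,$$
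$$\eta(v_0,v)=\big(x_0-x,\ \tfrac12(z_0-z),\ \tau_0-\tau-\theta\sigma\big).$$
This kernel has the stated regularity and spectrum.

Let $c_0=F(v_0)<c=F(v)$, and note that $\sigma<c_0+c$. It suffices to show that each of the four functions that is active at $v$ has a negative Clarke derivative in the direction $\eta(v_0,v)$. For $G(x)$ and $\|z\|^2$ this follows from convexity.

Suppose that $\tau=-5c$. If $\theta=0$, then $\tau_0-\tau\ge5(c-c_0)>0$. If $\theta>0$, then $\tau_0>-3c_0$, and so $\tau_0-\tau-\theta\sigma>4(c-c_0)>0$.

Suppose that $\Phi(v)=c$. By the proof of Theorem 4.3,
$$\Phi^\circ(v;\eta(v_0,v))\le\Phi(v_0)-c+(1-\theta)\sigma.$$
This is negative if $\theta=1$. If $\theta<1$, then $\tau_0<-2c_0$, so $\Phi(v_0)<-c_0$, and it is again negative. □

## 5. A Lower Bound on the Dimension

For $H=\mathbb R^n$, Theorem 4.3 uses $2n+1$ variables. The matrix $M_{1/2}$ has the eigenvalue $1$ with multiplicity $n+1$ and the eigenvalue $1/2$ with multiplicity $n$. We show that none of these variables can be saved.

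**Lemma 5.1.** *Let $\varphi$ be invex on $U\subseteq\mathbb R^N$ with respect to an admissible kernel, and let $y\in U$ and $\xi\in\partial\varphi(y)$. Then*

(a) *$M(y)^T\xi=\xi$;*

(b) *$\varphi(x)-\varphi(y)\ge\langle\xi,x-y\rangle-\|\xi\|\,\|M(x)-M(y)\|\,\|x-y\|$ for all $x\in U$;*

(c) *$\varphi(y+u)\ge\varphi(y)+\langle\xi,u\rangle$ for all sufficiently small $u$ in the real spectral subspace $W$ of $M(y)$ belonging to the eigenvalues with real part greater than $1/2$.*

*Proof.* (a) At a point of differentiability, invexity gives
$$\varphi(y+sd)-\varphi(y)\ge s\langle\nabla\varphi(y),M(y+sd)d\rangle.$$
Dividing by $s$ and letting $s\to0^+$, we get $\langle\nabla\varphi(y),d-M(y)d\rangle\ge0$ for all $d$. This proves (a) for gradients. The general case follows from the continuity of $M$, since $\partial\varphi(y)$ is the convex hull of limits of gradients.

(b) Combine (a) with $\varphi(x)-\varphi(y)\ge\langle\xi,M(x)(x-y)\rangle$.

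(c) Choose $a>1/2$ and a contour in $\operatorname{Re}\lambda>a$, symmetric about the real axis, that surrounds the eigenvalues in question. For $y'$ near $y$, it defines a real spectral projection $P(y')$ of $M(y')$. This projection is continuous in $y'$ and satisfies
$$\|e^{-tM(y')}P(y')\|\le\Lambda e^{-at},\qquad t\ge0,$$
with $\Lambda$ independent of $y'$.

By (b), Lemma 2.4(c) applies and provides $y_k,\xi_k,\kappa_k$. Let $u\in W$ be small, and put
$$u_k=P(y_k)u,\qquad h_k(w)=\varphi(y_k+w)-\varphi(y_k)-\langle\xi_k,w\rangle.$$
For large $k$, the orbit from $y_k+u_k$ with centre $y_k$ stays in $U$. By (a), $\langle\xi_k,e^{-tM(y_k)}u_k\rangle=e^{-t}\langle\xi_k,u_k\rangle$. Lemma 3.1(a) therefore gives, for large $t$,
$$h_k(u_k)\ge e^th_k\big(e^{-tM(y_k)}u_k\big)\ge-\kappa_k\Lambda^2\|u\|^2e^{(1-2a)t}.$$
Letting $t\to\infty$ yields $h_k(u_k)\ge0$. Since $u_k\to u$, the assertion follows. □

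Let $Z=\{0\}\cup\{2^{-k}:k\ge0\}$, and define
$$\chi(s)=-\operatorname{dist}(s,Z)^2-\frac{s^2}{10},\qquad g_n(x)=\sum_{i=1}^n\chi(x_i).$$
The function $g_n$ is weakly convex, because $s^2-\operatorname{dist}(s,Z)^2=\max_{\zeta\in Z}(2s\zeta-\zeta^2)$ is convex.

**Theorem 5.2.** *Let $\varphi$ be invex on an open convex set $U\subseteq\mathbb R^N$ with respect to an admissible kernel. Let $j:\mathbb R^n\to\mathbb R^N$ be affine, with $j(0)\in U$ and $\varphi\circ j=g_n$ near $0$. Then $M(j(0))$ has the eigenvalue $1$ with multiplicity at least $n+1$, and at least $n$ eigenvalues with real part at most $1/2$, counted with multiplicity. In particular,*
$$N\ge2n+1.$$

*Proof.* Let $J$ be the linear part of $j$. The function $g_n$ has a strict maximum at $0$, so $J$ is injective. The chain rule [6, Theorem 2.3.10] gives
$$\partial g_n(x)\subseteq J^T\partial\varphi(j(x))\quad\text{for all }x\text{ near }0.\tag{9}$$

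Put $s_k=3\cdot2^{-k-2}$ and $p_k=(s_k,\dots,s_k)$. The left and right derivatives of $\chi$ at $s_k$ are $-13s_k/15$ and $7s_k/15$. Hence $\partial g_n(p_k)$ contains a neighbourhood of $0$. Moreover $g_n(p_{k-1})<g_n(p_k)$. So, for large $k$, the point $j(p_k)$ does not minimize $\varphi$, and invexity gives $0\notin\partial\varphi(j(p_k))$.

Let $L_k=\ker(M(j(p_k))^T-I)$. It contains $\partial\varphi(j(p_k))$ by Lemma 5.1(a). By (9), $J^T$ maps $L_k$ onto $\mathbb R^n$ and annihilates a nonzero element of $L_k$. Thus $\dim L_k\ge n+1$. Rank is lower semicontinuous and $p_k\to0$, so
$$\dim\ker\big(M(j(0))-I\big)\ge n+1.$$

Since $0\in\partial g_n(0)$, (9) provides $\xi\in\partial\varphi(j(0))$ vanishing on $V=J\mathbb R^n$. Let $W$ be the subspace in Lemma 5.1(c) for $y=j(0)$. Every small $u\in V\cap W$ satisfies $\varphi(j(0)+u)\ge\varphi(j(0))$. The maximum of $g_n$ at $0$ is strict, so $V\cap W=\{0\}$. Hence $W$ has codimension at least $n$, which is the second assertion. □

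When $M$ is locally Lipschitz, the class of objectives in Theorem 4.3 is also locally the largest possible.

**Corollary 5.3.** *For a locally Lipschitz map $g$ from a neighbourhood of $0\in\mathbb R^n$ to $Y$, the following are equivalent:*

(a) *$g$ is weakly $C$-convex near $0$;*

(b) *near $0$ one has $g=F\circ j$, where $j$ is affine and $F$ is $C^*$-invex on an open convex subset of some $\mathbb R^N$, with respect to an admissible kernel with locally Lipschitz $M$.*

*The least $N$ that serves for all such $g$ is $2n+1$.*

*Proof.* Theorem 4.3 shows that (a) implies (b) with $N=2n+1$.

Assume (b), and let $L$ be the product of Lipschitz constants of $F$ and $M$ on a ball about $j(0)$. By Lemma 5.1(b), $\omega^*\circ F+L\|\omega^*\|\,\|\cdot\|^2$ has an affine support at every point of this ball, so it is convex. Choose $e\in\operatorname{int}C$ with $\langle\omega^*,e\rangle\ge L\|\omega^*\|$ for all $\omega^*\in C^*$. This shows that $F$ is weakly $C$-convex on the ball, and composing with $j$ gives (a).

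For the last assertion, take $g=g_ne$ with $e\in\operatorname{int}C$, and apply Theorem 5.2 to a scalarization with $\langle\omega^*,e\rangle=1$. □

## 6. Concluding Remarks

For a pseudoinvex scalarization with an admissible kernel, affinity in the first argument can be replaced by either condition of Theorem 3.2. The spectral inequalities $\beta<2\alpha$ and $\alpha>0$ are both sharp, and at equality every weakly convex objective on a Hilbert space appears as a restriction. Our positive results impose the hypotheses on an open convex set containing $K$, whereas [1] imposes them on $K$ only. The objective in Example 4.4 has the stated properties on the whole plane, so that example applies in both settings.

Two questions are not settled here. We do not know whether Theorem 3.2(i) holds in every Banach space when $M$ is merely continuous. We also do not know whether pseudoinvex extensions of all weakly convex functions on $\mathbb R^n$ can be built with fewer than $2n+1$ variables.
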